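# A Sharp Convergence Rate and a Matching Lower Bound for Iterative Convex Hull Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exact convex hull formulations of generators are large. Yu, Guan and Chen therefore compute convex hull prices iteratively, starting from a relaxation without inter-period ramp limits and inserting a generator's exact hull only after a test rejects it. We determine how fast this scheme converges and whether a better choice of generators can accelerate it. Let $\Delta$ be the total amount by which the relaxations overstate generator profits at a convex hull price. If the test checks the output and cost of every generator, the excess uplift payments of all iterations add up to at most $\Delta$, and that of iteration $r$ is at most $\Delta/r$. Neither bound can be improved by any constant factor, even if each iteration may also read $M$ generators chosen by arbitrary individual scores and an $H$-bit total over all generators. Every nonincreasing sequence of $r$ errors with sum $\Delta$ can be forced on all such methods, in expectation and up to a factor $1-\varepsilon$, by single-bus markets with $O(r^3\varepsilon^{-2}\log^2(M+H))$ periods. When $M$ and $H$ are polynomial in the horizon $T$, these methods need $\Omega(T/\log T)$ iterations in the worst case to find an exact price.

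**Index Terms**—Convex hull pricing, iterative algorithm, convergence rate, lower bound.

## Nomenclature

*A. Sets*

- $\mathcal G$: all generators.
- $\Gamma$: generators represented by their exact hulls.
- $\mathcal P_i$ / $\mathcal R_i$: exact / relaxed output-cost region of generator $i$.

*B. Parameters*

- $T$ / $m$: number of periods / system-wide constraints.
- $K$ / $V_t$: start-up cost / ramp-up limit in period $t$.
- $M$ / $H$: extra generators / extra bits read per iteration.

*C. Variables*

- $x_i$ / $c_i$: output vector / total cost of generator $i$.
- $u_t$, $v_t$, $e_t$: on, start-up and shut-down status.
- $\gamma$: price vector. For a set $A$ of periods, $\gamma(A)=\sum_{t\in A}\gamma_t$.

## I. Introduction

Because commitment decisions are discrete, a uniform electricity price usually leaves some generators preferring a schedule other than the one assigned to them. The system operator compensates them through uplift payments. Convex hull prices minimize the uplift [2], and they are the dual solutions of a linear program that contains the convex hull of every generator [3].

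With ramping and time-variant parameters, this program becomes very large. Yu, Guan and Chen [1] proposed to begin with small relaxations and to bring in exact hulls as they are needed. They also added a parallel search for further generators to include. On MISO instances, this reduced solution times from hours to minutes. Their convergence argument uses monotonicity and gives no rate.

Later approaches use cutting planes [4], Dantzig–Wolfe decomposition [5], the level method [6] and dual first-order methods [7]. Iteration lower bounds are known for Dantzig–Wolfe-type methods [8], for parallel convex optimization with a local oracle [9], and for low-dimensional linear programs in streaming and distributed models [10]. These bounds concern other models. The algorithm of [1] knows a relaxation of the entire market, and it learns everything about each generator that it rejects. We know of no earlier convergence rate for it, and of no lower bound for methods with these abilities.

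Our contributions are the following.

1. We prove that the excess uplift at iteration $r$ is at most $\Delta/r$, and that its sum over all iterations is at most $\Delta$. The bounds do not otherwise depend on the horizon, the network or the number of generators. They require the feasibility test of [1] to cover every generator and to include its cost. A two-period example shows that they are tight for this algorithm.

2. We prove that the bounds are optimal, including their constants, among all randomized *screening methods*. Such a method may run any computation on each generator separately, select generators by the results, and collect totals of bounded length. Every nonincreasing error sequence allowed by the first result can be forced on all screening methods, up to a factor $1-\varepsilon$. The horizon is polynomial in $r$, $1/\varepsilon$ and $\log(M+H)$.

3. We show that screening methods with polynomial budgets need $\Omega(T/\log T)$ iterations to find an exact price in the worst case.

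The lower bounds use the relaxation of [1], which omits inter-period ramp limits. They do not apply to methods that read all generators at once or collect a separate schedule from each.

The upper bound is a short charging argument of the kind used for optimistic learning algorithms (see, e.g., [14]). The lower bounds use the pointer-chasing argument of Nisan and Wigderson [11] and the codes of Kautz and Singleton [13]. Pointer chasing has been combined with algebraic set systems before, for streaming set cover [12]. The new ingredient is a market in which only one generator per layer, among many that look alike, contributes to $\Delta$. This gives the exact constant.

Section II sets up the problem. Section III derives the convergence rate, Section IV proves the lower bounds, and Section V concludes.

## II. Convex Hull Pricing and the Iterative Algorithm

Consider a feasible unit commitment problem with piecewise linear costs, $m$ system-wide constraints $\sum_i E_ix_i\ge p$, and optimal value $Z^*_{\rm QIP}$.

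Let $\mathcal P_i$ be the convex hull of the pairs $(x_i,c_i)$ in which $x_i$ is the output of a feasible schedule and $c_i$ is at least its cost. Let $\mathcal R_i\supseteq\mathcal P_i$ be the corresponding region of a relaxed formulation. Each region is a polytope plus the ray of increasing cost. For $\gamma\ge0$, the true and relaxed self-scheduling profits are

$$Z^i(\gamma)=\max_{\mathcal P_i}\,(\gamma^\top E_ix_i-c_i),\qquad \widetilde Z^i(\gamma)=\max_{\mathcal R_i}\,(\gamma^\top E_ix_i-c_i).$$

The uplift payment, as defined in [1], equals

$$U(\gamma)=Z^*_{\rm QIP}-L(\gamma),\qquad L(\gamma)=\gamma^\top p-\sum_{i}Z^i(\gamma).\tag{1}$$

For $\Gamma\subseteq\mathcal G$, the partially convexified pricing problem is

$$(P1):\quad Z(\Gamma)=\min\Big\{\sum_i c_i:\ \sum_iE_ix_i\ge p,\ \ (x_i,c_i)\in\mathcal P_i\ (i\in\Gamma),\ \ (x_i,c_i)\in\mathcal R_i\ (i\notin\Gamma)\Big\}.$$

Put $Z^*=Z(\mathcal G)$. By duality, $Z^*=\max_{\gamma\ge0}L(\gamma)$, and the maximizers are the convex hull prices. If $U^*$ denotes the minimum uplift, the *excess uplift* of a price is

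$$U(\gamma)-U^*=Z^*-L(\gamma).\tag{2}$$

We measure the weakness of the relaxations by

$$\Delta=\inf_{\gamma^*}\sum_i\big(\widetilde Z^i(\gamma^*)-Z^i(\gamma^*)\big),\tag{3}$$

where $\gamma^*$ ranges over the convex hull prices. Thus $\Delta$ is the profit that the relaxations promise at the correct price and that the generators cannot earn.

**Algorithm 1.** Set $\Gamma_1=\emptyset$. For $k=1,2,\dots$:

1. Compute a basic optimal solution $(x^k,c^k)$ and an optimal dual vector $\gamma^k$ of $(P1)$ for $\Gamma_k$.
2. Find the *failing* generators $F_k=\{i:(x_i^k,c_i^k)\notin\mathcal P_i\}$.
3. Stop if $F_k=\emptyset$. Otherwise set $\Gamma_{k+1}=\Gamma_k\cup F_k$.

This is the outer loop of algorithm IA1 in [1], with a more complete test. The test $(P3)$ of [1] is applied only to fractionally committed generators, and it does not compare start-up or shut-down costs. Remark 2 shows that the test has to be extended.

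## III. Convergence Rate of the Iterative Algorithm

### A. A bound for all markets

**Theorem 1.** *Run Algorithm 1, possibly adding further generators to $\Gamma_k$ in any iteration. For every iteration $r$,*

$$\sum_{k=1}^r\big(U(\gamma^k)-U^*\big)\le\Delta\qquad\text{and}\qquad U(\gamma^r)-U^*\le\frac{\Delta}{r}.$$

*If $F_r=\emptyset$, then $\gamma^r$ is a convex hull price.*

*Proof.* Fix a convex hull price $\gamma^*$, and put $g_i=\widetilde Z^i(\gamma^*)-Z^i(\gamma^*)\ge0$. At this price, the point $(x_i^k,c_i^k)$ earns at most $Z^i(\gamma^*)$ if $i\notin F_k$, and at most $Z^i(\gamma^*)+g_i$ otherwise. Since $x^k$ satisfies the system-wide constraints,

$$Z(\Gamma_k)\ \ge\ \gamma^{*\top}p-\sum_i\big(\gamma^{*\top}E_ix_i^k-c_i^k\big)\ \ge\ Z^*-\sum_{i\in F_k}g_i .$$

Strong duality for $(P1)$ and the inequalities $\widetilde Z^i\ge Z^i$ give $Z(\Gamma_k)\le L(\gamma^k)$. By (2),

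$$U(\gamma^k)-U^*\ \le\ Z^*-Z(\Gamma_k)\ \le\ \sum_{i\in F_k}g_i.\tag{4}$$

A generator in $\Gamma_k$ cannot fail, so the sets $F_k$ are pairwise disjoint. Summing (4) and taking the infimum over $\gamma^*$ gives $\sum_{k\le r}(Z^*-Z(\Gamma_k))\le\Delta$. The terms of this sum are nonincreasing, so the last is at most $\Delta/r$. All three claims now follow from (4). ∎

**Remark 1.** The inner loop of IA1 only adds generators. Theorem 1 therefore applies to IA1 with the complete test, with $k$ counting outer passes. It does not need the integrality conditions of [1, Lemma 1].

### B. A two-period example

All our examples have one bus, with the constraint that supply meets load in every period. Every generator has the following data:

- It is initially off, and its output range is $[0,1]$.
- Its start-up ramp limit is $0$, and its minimum up and down times are $1$.
- Its ramp-down, shut-down and max-up limits never bind.
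- It has a constant start-up cost $K\ge0$, nonnegative linear production costs, and no other costs.

For such a generator, the relaxation $\mathcal D^3$ used in [1] is, with $u_0=0$,

$$u_t-u_{t-1}=v_t-e_t,\qquad v_t\le1-u_{t-1},\qquad v_t,e_t\ge0,\qquad 0\le x_t\le u_t-v_t.\tag{5}$$

A feasible schedule also has binary $u,v,e$ and satisfies $x_t-x_{t-1}\le V_tu_{t-1}$, where $x_0=0$.

System (5) describes a unit flow in an acyclic on/off network. The five arcs entering period $t$ carry $v_t$, $e_t$, $1-u_{t-1}-v_t$, $x_t$ and $u_t-v_t-x_t$. Hence the vertices of (5) are integral. Moreover, (5) implies

$$x_t\le u_t\le\min\Big\{1,\sum_{t'} v_{t'}\Big\}.\tag{6}$$

**Theorem 2.** *Let $\tfrac12>\eta_1>\dots>\eta_n>0$ and $0<D<1$. There is a two-period market with $n+1$ generators and $\Delta=\sum_k\eta_k$ in which Algorithm 1 takes $n+1$ iterations and*

$$U(\gamma^k)-U^*=D\eta_k\qquad(k=1,\dots,n).$$

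*The tests of [1] select the same generators in the same order, one at a time.*

*Proof.* The loads are $0$ and $D$, and production is free. Generator $0$ has $K=1$ and $V_2=1$. Generator $k\ge1$ has $K_k=1-\eta_k$ and $V_2=\frac12$. Nothing can be produced in period 1, so only the second price matters.

Generator $0$ supplies up to $1$ at unit cost $1$ in both formulations. Generator $k$ supplies up to $1$ at unit cost $K_k$ in its relaxation. In its exact hull, it supplies up to $\frac12$ at unit cost $2K_k>1$. Hence $Z^*=D$, the convex hull price is $1$, and $\Delta=\sum_k\eta_k$.

When $\Gamma=\{1,\dots,k-1\}$, generator $k$ serves the whole load and the price is $K_k$. All true profits vanish at this price, so the excess uplift is $D-DK_k=D\eta_k$.

Generator $k$ has the fractional commitment $u_1=u_2=D$ and violates the valid inequality $x_2-x_1\le u_1/2$. Generators $k+1,\dots,n$ are off in every optimal solution, both of $(P1)$ and of their relaxed self-scheduling problems. Thus generator $k$ is the only one selected. ∎

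Taking $n=r$, nearly equal $\eta_k$ and $D$ close to $1$ shows that both bounds of Theorem 1 are tight for Algorithm 1.

**Remark 2.** Take $D=1$ and $n\ge2$ instead. Generator 1 is then committed integrally while violating its ramp limit. A test restricted to fractional commitments finds nothing, although the excess uplift is at least $\eta_2$.

## IV. Lower Bounds for General Screening Methods

The market of Theorem 2 is easily handled by a method that looks ahead and convexifies many cheap generators together. We now show that looking ahead does not improve the worst case.

### A. Screening methods and main results

A master processor knows the system-wide constraints and all relaxations. It learns the exact data of a generator by *opening* it. In iteration $k$, an *$(M,H)$-screening method* announces a price $\gamma^k\ge0$ and makes three requests, which are answered simultaneously.

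- **(S1) Feasibility test.** The master computes a basic optimal solution of $(P1)$. Each opened generator may be represented by any polyhedron between $\mathcal P_i$ and $\mathcal R_i$, and the others are represented by $\mathcal R_i$. All failing generators are opened, however many there are.
- **(S2) Scoring.** The master specifies a score for each generator, as an arbitrary function of that generator's exact data. The $M$ unopened generators with the highest scores are opened, with ties broken by index.
- **(S3) Totals.** The master specifies an integer for each generator, again as an arbitrary function of its exact data. It learns their sum modulo $2^H$.

The price and the requests may depend arbitrarily on earlier answers and on random bits. Computation is unlimited, and the price need not be a dual solution.

Algorithm 1 uses only (S1). The complementary algorithm of [1], with one generator per node as in the experiments there, is also covered by (S1). Indeed, a generator whose hull alone raises the optimal value must fail the test. Request (S2) allows any look-ahead or learned rule that examines generators individually. Several bounded integers can be packed into one, so (S3) provides total supply and profit at many trial prices to finite precision. This is the information used by subgradient and aggregated bundle methods.

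**Theorem 3.** *Let $r\ge2$ and $M,H\ge1$ be integers, let $0<\varepsilon<1$, and let $1\ge\eta_1\ge\dots\ge\eta_r>0$. There is a distribution over finitely many single-bus markets with relaxation (5), differing only in their hourly ramp-up limits, with the following properties.*

1. *The markets have $T=O(r^3\varepsilon^{-2}\log^2(M+H))$ periods and at most $(M+H)T^7$ generators.*
2. *Each market has $U^*=0$ and $\Delta\le\sum_k\eta_k$, and it has a set $\Gamma$ of $r$ generators with $Z(\Gamma)=Z^*$.*
3. *Every $(M,H)$-screening method satisfies*
$$\mathbb E\,U(\gamma^k)\ge(1-\varepsilon)\,\eta_k\qquad(k=1,\dots,r).$$

**Corollary 1.** *For all $r\ge2$ and $M,H\ge1$, the smallest $c$ for which some $(M,H)$-screening method guarantees $\mathbb E\,U(\gamma^r)-U^*\le c\Delta$ in all markets is $c=1/r$.*

*Proof.* Algorithm 1 attains $1/r$. Theorem 3 with all $\eta_k=1$ gives $cr\ge1-\varepsilon$ for every $\varepsilon\in(0,1)$. ∎

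A much shorter horizon suffices to rule out an exact price.

**Theorem 4.** *Let $r\ge2$ and $M,H\ge1$ be integers. There is a distribution over single-bus markets with relaxation (5) and $T=O(r\log(r(M+H)))$ periods such that, for every $(M,H)$-screening method, $\gamma^r$ fails to be a convex hull price with probability at least $1/4$.*

If $M$ and $H$ are polynomial in $r$, then $T=O(r\log r)$. This gives the bound of $\Omega(T/\log T)$ iterations.

### B. The markets

Odd periods are *idle* and have load $0$. Even periods are *load periods* and have load $1$.

For sets $A'\subseteq A$ of load periods, a generator of *type* $(K,A,A')$ has start-up cost $K$. Its production is free in $A$ and costs $1$ per unit in every other period. Its ramp-up limit is $0$ in $A\setminus A'$ and $1$ elsewhere. The relaxation (5) reveals $K$ and $A$, but not $A'$.

**Lemma 1.** *A generator $i$ of type $(K,A,A')$ can supply one unit in every period of $A'$ at total cost $K$. Hence $Z^i(\gamma)\ge(\gamma(A')-K)^+$ for all $\gamma\ge0$. If $\gamma$ is zero in idle periods and at most $1$ in load periods, then*

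$$Z^i(\gamma)=(\gamma(A')-K)^+,\qquad \widetilde Z^i(\gamma)\le(\gamma(A)-K)^+.$$

*Proof.* The generator can start in period 1, stay on, and produce exactly in $A'$. It can also stay off. This proves the first two claims.

Under the stated price bounds, production outside $A$ earns no positive margin. With $s=\max_tu_t$, inequality (6) bounds the relaxed profit by $s\gamma(A)-sK\le(\gamma(A)-K)^+$.

In a feasible schedule, $x_t\le x_{t-1}$ for $t\in A\setminus A'$. The revenue in such a period is therefore at most the production cost in the preceding idle period. So a schedule with a start-up earns at most $\gamma(A')-K$. ∎

Fix an alphabet $\Sigma$ of $q$ letters, a number $\lambda\in(0,1]$, and a code $\mathcal C\subseteq\Sigma^\ell$ with $B$ words, such that:

- **(C1)** Each coordinate of a uniformly random word is uniform on $\Sigma$.
- **(C2)** Distinct words differ in at least $\lambda\ell$ coordinates.

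A *zone* is a set of $\ell q$ load periods indexed by $\{1,\dots,\ell\}\times\Sigma$. For a zone $X$ and a word $b$, let $X[b]$ consist of the $\ell$ periods $(l,b(l))$.

The load periods of our market consist of single periods $o_1,\dots,o_r$ and zones $X_1,\dots,X_r,Y_1,\dots,Y_{r-1}$, all disjoint. Thus $T\le6r\ell q$. Put $Y_0=Y_r=\emptyset$, $\eta_{r+1}=0$, and

$$\delta_j=\lambda^{j-1}(\eta_j-\eta_{j+1})\qquad(j=1,\dots,r).$$

Choose functions $\pi_1,\dots,\pi_r:\mathcal C\to\mathcal C$ independently and uniformly at random, and fix a word $b_0$. There are two kinds of generators.

- **Layer generators.** Layer 1 contains only $(1,b_0)$. For $2\le j\le r$, layer $j$ contains $(j,b)$ for every $b\in\mathcal C$. Generator $(j,b)$ has type $(1,A,A')$, where
$$A=\{o_j\}\cup Y_{j-1}[b]\cup Y_j\cup X_j,\qquad A'=A\setminus\big(Y_j[\pi_j(b)]\cup X_j[\pi_j(b)]\big).$$
We call $\pi_j(b)$ its *pointer*.
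- **Peakers.** For each $j$, there is one generator of type $(\delta_j,X_j,X_j)$.

The relaxations do not depend on the pointers. Define $b_j=\pi_j(b_{j-1})$, and call the $r$ generators $(j,b_{j-1})$ the *chain*. For $j<r$, chain generator $j$ leaves a shortfall in $Y_j$ that chain generator $j+1$ fills exactly. Its shortfall in $X_j$ is left to a peaker.

For a price $\gamma\ge0$, define

$$h_j(\gamma,b)=\frac{\gamma(X_j[b])}{\gamma(X_j)},$$

with value $1/q$ when the denominator vanishes. Then $0\le h_j\le1$, and by (C1) its average over $b\in\mathcal C$ is $1/q$.

**Lemma 2.** *For every choice of the pointers:*

(a) *$Z^*=Z^*_{\rm QIP}=r+\sum_j\delta_j\le r+1$ and $\Delta\le\sum_j\eta_j$. Also, $Z(\Gamma)=Z^*$ when $\Gamma$ is the chain.*

(b) *Every $\gamma\ge0$ satisfies $U(\gamma)\ge\sum_j\delta_j\big(1-h_j(\gamma,b_j)\big)$.*

*Proof.* The sets $A'$ of the chain generators, together with the sets $X_j[b_j]$, partition the load periods. Committing the chain and the peakers therefore gives

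$$Z^*_{\rm QIP}\le r+\sum_j\delta_j\le r+1.$$

(a) Put $s_0=0$ and $s_j=\lambda^{j-1}\eta_{j+1}$ for $1\le j\le r$, so that $s_r=0$. Then

$$s_j+\delta_j=\lambda^{j-1}\eta_j\quad(j\ge1),\qquad s_j+\delta_j=\lambda s_{j-1}\quad(j\ge2).\tag{7}$$

Define $\gamma^*$ to be $1-s_{j-1}$ in period $o_j$, $s_j/\ell$ in each period of $Y_j[b_j]$, $\delta_j/\ell$ in each period of $X_j[b_j]$, and zero elsewhere. It satisfies the price bounds of Lemma 1, and $\gamma^{*\top}p=r+\sum_j\delta_j$. We compute the profits at this price.

- Chain generator $j$ has $\gamma^*(A')=1$ and $\gamma^*(A)=1+s_j+\delta_j$. Its true profit is $0$, and by (7) its relaxed profit is at most $\eta_j$.
- Any other layer generator $(j,b)$ has $j\ge2$ and $b\ne b_{j-1}$. By (C2) and (7),
$$\gamma^*(A)\le(1-s_{j-1})+(1-\lambda)s_{j-1}+s_j+\delta_j=1.$$
Both of its profits are $0$.
- Peaker $j$ has $\gamma^*(X_j)=\delta_j$, so both of its profits are $0$.

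Thus $L(\gamma^*)=r+\sum_j\delta_j$. Since $L(\gamma^*)\le Z^*\le Z^*_{\rm QIP}$, all three values agree. Hence $\gamma^*$ is a convex hull price and $\Delta\le\sum_j\eta_j$. When $\Gamma$ is the chain, $\gamma^*$ also has dual value $Z^*$ in $(P1)$, which gives $Z(\Gamma)=Z^*$.

(b) In (1), bound the profit of each chain generator from below by $\gamma(A')-1$. Bound that of peaker $j$ from below by $(\gamma(X_j)-\delta_j)^+$, and all other profits by $0$. The partition of the load periods gives

$$L(\gamma)\le r+\sum_j\Big(\gamma(X_j[b_j])-(\gamma(X_j)-\delta_j)^+\Big).$$

For $y,\delta\ge0$ and $h\in[0,1]$, we have $yh-(y-\delta)^+\le\delta h$. Therefore $L(\gamma)\le r+\sum_j\delta_jh_j(\gamma,b_j)$, and (b) follows from (a). ∎

### C. What a screening method can learn

By Lemma 2(b), a price with small uplift must concentrate on the periods $X_j[b_j]$. We show that $b_j$ is almost unknown during the first $j-1$ iterations. Write $d(b\mid\Pi)$ for the total variation distance between the conditional distribution of a random word $b$ given $\Pi$ and the uniform distribution on $\mathcal C$.

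**Lemma 3.** *Suppose that $r$ players hold $\pi_1,\dots,\pi_r$, respectively. In each round they simultaneously announce messages. Each message takes at most $W\ge B$ values and is determined by the player's own function and the earlier rounds. In round $s$, player $s$ also announces $b_s$. Let $\Pi_s$ be the record of the first $s$ rounds. Then*

$$\mathbb E\,d(b_{s+1}\mid\Pi_s)\le r^2\sqrt{(\ln W)/B}\qquad(0\le s<r).$$

*Proof.* See Appendix A. ∎

**Lemma 4.** *Put*

$$\theta=r^2\sqrt{\frac{2(T+M)\ln B+H}{B}}.\tag{8}$$

*For every $(M,H)$-screening method and all $1\le k\le j\le r$,*

$$\mathbb E\,h_j(\gamma^k,b_j)\le1/q+\theta.$$

*Proof.* By conditioning on its random bits, we may assume that the method is deterministic.

We first bound the number of generators involved in (S1). In a basic solution, at most $m=T$ generators lie away from the vertices of their own polyhedra. Otherwise, choose a nonzero two-sided feasible direction for each of $m+1$ generators. Their effects on the $m$ system rows are linearly dependent, so the solution is the midpoint of a feasible segment, a contradiction.

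An unopened layer generator at a vertex is either off throughout or costs at least $1$, because (5) is integral. All costs are nonnegative, and their total is at most $Z^*\le r+1$. Thus at most $T+r+1\le2T$ unopened layer generators have $(x_i,c_i)\ne0$. The master knows which ones they are, and the other unopened layer generators pass the test.

Now let player $j$ announce the following in each iteration:

1. the pointers of these generators in layer $j$;
2. the names and pointers of the $M$ highest-scoring unopened generators in layer $j$, or of all of them if there are fewer;
3. the contribution of layer $j$ to the sum in (S3), modulo $2^H$.

Given the earlier rounds, this message depends only on $\pi_j$ and takes at most $W=B^{2T+2M}2^H$ values. The peakers' data are fixed, and a generator among the best $M$ overall is among the best $M$ of its layer. The messages therefore determine all answers to (S1)–(S3).

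It follows that $\gamma^k$ is determined by $\Pi_{k-1}$, and hence by $\Pi_{j-1}$. The function $h_j(\gamma^k,\cdot)$ takes values in $[0,1]$ and has average $1/q$. So

$$\mathbb E\big[h_j(\gamma^k,b_j)\mid\Pi_{j-1}\big]\le1/q+d(b_j\mid\Pi_{j-1}).$$

Lemma 3 completes the proof. ∎

### D. Proofs of the main results

*Proof of Theorem 3.* Put $\kappa_0=11+\lceil\log_2(M+H)\rceil$. By Bertrand's postulate, there is a prime $q$ with

$$3r\kappa_0/\varepsilon\le q\le6r\kappa_0/\varepsilon .$$

Let $\kappa=11+\lceil\log_q(M+H)\rceil$, so that $\kappa\le\kappa_0<q$. Let $\mathcal C$ consist of the value tables of all polynomials over $\mathbb F_q$ of degree at most $\kappa$.

The constant coefficient of a random polynomial is uniform and independent of the others, which gives (C1). Distinct polynomials agree in at most $\kappa$ points, which gives (C2) with $\ell=q$ and $\lambda=1-\kappa/q$. Moreover,

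$$q^{12}(M+H)\le B=q^{\kappa+1}\le q^{13}(M+H),\qquad q^2\le T\le6rq^2\le q^3.$$

There are at most $2rB\le q^{14}(M+H)$ generators. This proves property 1, and Lemma 2(a) gives property 2.

Since $\ln B\le q^2$, the numerator in (8) is at most $2(q^3+M)q^2+H\le q^6(M+H)$. Using $r\le q$, we obtain $\theta^2\le q^{10}/q^{12}$, so $\theta\le1/q\le\varepsilon/3$. Also, $\lambda^{r-1}\ge1-r\kappa/q\ge1-\varepsilon/3$.

In Lemma 2(b), discard the nonnegative terms with $j<k$ and apply Lemma 4 to the others:

$$\mathbb E\,U(\gamma^k)\ \ge\ \Big(1-\frac1q-\theta\Big)\sum_{j\ge k}\delta_j\ \ge\ \Big(1-\frac{2\varepsilon}3\Big)\lambda^{r-1}\eta_k\ \ge\ (1-\varepsilon)\eta_k.$$

This is property 3. ∎

*Proof of Theorem 4.* Take all $\eta_j=1$ and $\mathcal C=\{0,1\}^\ell$. Then $q=2$, $\lambda=1/\ell$, $B=2^\ell$ and $T\le12r\ell$. With $N=r(M+H)$, equation (8) gives

$$\theta^2\le26N^5\ell^22^{-\ell}.$$

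Hence $\theta\le1/4$ for some $\ell=O(\log N)$.

Here $U^*=0$ and $\delta_r>0$. By Lemma 2(b), every convex hull price $\gamma$ has $h_r(\gamma,b_r)=1$. By Lemma 4, the probability that $\gamma^r$ has this property is at most $1/2+1/4$. ∎

**Remark 3.** In the markets of Theorem 3, Algorithm 1 opens at most $2T$ generators per iteration. For fixed $r$ and $\varepsilon$, a competing method may open $2^{\Omega(\sqrt T)}$ generators per iteration and still has essentially the same errors. The difficulty lies in finding the right generators, since convexifying $r$ of them already gives zero uplift.

## V. Conclusion

With a complete feasibility test, the iterative algorithm of [1] has excess uplift at most $\Delta/r$ at iteration $r$. This rate, including its constant, is optimal among screening methods over all markets. Scoring generators individually, testing them in parallel and querying aggregate supply may help on particular instances, but they cannot improve this guarantee.

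The general lower bound needs a horizon that grows with $r$. For a fixed horizon, we have proved tightness only for Algorithm 1 and the selection rules of [1]. The best rate of screening methods in that case remains open.

## Appendix A: Proof of Lemma 3

We adapt the argument of [11] to simultaneous messages. Put $\theta_s=\mathbb E\,d(b_{s+1}\mid\Pi_s)$. Since $b_1=\pi_1(b_0)$ is uniform, $\theta_0=0$.

Each announcement depends on one function and on the earlier rounds. The tuples $(\pi_1,\dots,\pi_r)$ consistent with a given record therefore form a product set. Consequently, the functions remain independent conditional on the record.

Fix $1\le s<r$. Let $Q$ consist of $\Pi_{s-1}$ and the message of player $s+1$ in round $s$. Conditional independence has two consequences:

- The distribution of $\pi_{s+1}$ given $\Pi_s$ equals its distribution given $Q$.
- The distribution of $b_s=\pi_s(b_{s-1})$ given $Q$ equals its distribution given $\Pi_{s-1}$.

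For a fixed word $b$, put $f_Q(b)=d(\pi_{s+1}(b)\mid Q)\in[0,1]$. Since $\Pi_s$ contains $b_s$, the first fact gives $\theta_s=\mathbb E f_Q(b_s)$. By the second fact, replacing $b_s$ with a uniform word changes this expectation by at most $\theta_{s-1}$. Thus

$$\theta_s\le\theta_{s-1}+\frac1B\sum_{b\in\mathcal C}\mathbb E f_Q(b).\tag{9}$$

Let $I$ denote mutual information in natural units. Pinsker's and Jensen's inequalities give

$$\Big(\frac1B\sum_b\mathbb E f_Q(b)\Big)^2\le\frac1{2B}\sum_bI\big(\pi_{s+1}(b);Q\big)\le\frac{I(\pi_{s+1};Q)}{2B},$$

where the last step uses the unconditional independence of the values $\pi_{s+1}(b)$.

The variable $Q$ consists of $(s-1)(r+1)+1\le r^2$ announcements, each with at most $W$ values. Hence $I(\pi_{s+1};Q)\le r^2\ln W$. By (9),

$$\theta_s\le\theta_{s-1}+r\sqrt{(\ln W)/B},$$

and summing over $s$ proves the lemma. ∎
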